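# Why Deleting a Term Speeds Up Kernel Training: Sharp Sample Complexity of MMD-D and MMD-MP on Multiple Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel detectors of machine-generated text are trained on text pooled from several generators. Zhang et al. (2024) found that training improves when the machine–machine term is deleted from the maximum mean discrepancy, which turns the objective MMD-D into MMD-MP. We ask how this deletion changes the number of samples that stochastic gradient ascent needs to find a useful kernel. We answer the question for Gaussian-mixture pools in dimension $d$ and deep kernels with one trainable neuron.

Suppose the pool first differs from the human distribution at an even moment $r$, and the batch size is $B=d^\beta$ with $0<\beta<r-1$. Up to factors $d^{o(1)}$, MMD-MP needs $d^{r-1}$ samples, under a sign condition on the kernel. MMD-D needs $d^{2r-1}/B$ samples when $\beta>r/4$. For smaller batches, the bias of its variance estimate drives training, and it needs either $B^3d^{r-1}$ or superpolynomially many samples. The gap disappears abruptly once $\beta>r-1$. The lower bounds hold for every adaptive step-size rule. Since $q$ populations can produce $r=2q$, the exponent of the gap can grow linearly with the number of populations.

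## 1 Introduction

A detector of machine-generated text must cope with many generators at once. Kernel detectors do so by pooling: text from $q$ language models is merged, and a deep kernel is tuned to separate the pool from human text. The standard objective, MMD-D (Liu et al., 2020), divides an estimate of the squared *maximum mean discrepancy* (MMD) by an estimate of its standard deviation. Zhang et al. (2024) observed that it trains poorly as $q$ grows. Their remedy, MMD-MP, deletes the machine–machine term $k(Y,Y')$. They left a theoretical account open.

The remedy is puzzling. The new objective is not a distance, and the final test still uses the full MMD. The guarantees in both papers are uniform convergence bounds with the same rate, and they do not say whether training reaches a good kernel. We therefore ask:

> *How many training samples does minibatch gradient ascent need to find a useful kernel under each objective?*

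For losses that average over individual samples, such questions are governed by the *information exponent* (Ben Arous et al., 2021; Ricci et al., 2025; Barzilai & Shamir, 2026). Larger batches then save steps but not samples (Arnaboldi et al., 2024). That theory does not settle our question. The MMD estimate is a nearly degenerate U-statistic at initialization, and both objectives are ratios computed on a single batch, so their gradients are biased.

Our contributions are as follows.

1) We compute the drift and noise of both stochastic gradients, including the effect of the variance normalizer. Deleting $k(Y,Y')$ makes the gradient noisier, but makes its signal first order in the discrepancy instead of second order.

2) We determine the exponent of the sample complexity for both objectives. Constant step sizes attain it, and no adaptive rule improves it. For MMD-D, the exponent has two phase transitions in the batch size.

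3) We construct pools of $q$ populations on which MMD-MP is polynomially faster than MMD-D with any kernel in the class. A polynomial gap persists when the variance regularizer vanishes. We also identify when MMD-MP fails.

## 2 Preliminaries and Motivations

### 2.1 Preliminaries

**Kernel.** For a unit vector $w\in\mathbb R^d$, let $k_w(X,Y)=\kappa(w^\top X,w^\top Y)$, where $\kappa(z,z')=\langle\varphi(z),\varphi(z')\rangle$ for a map $\varphi$ into a Hilbert space. We assume:

**(A)** $\varphi$ is continuously differentiable, and $\varphi,\varphi'$ are bounded.

**(B)** $\kappa$ is characteristic: $\int\varphi\,d\theta\ne0$ for every nonzero finite signed measure $\theta$ of total mass zero.

The main example is
$$\kappa(z,z')=\exp\big(-(f(z)-f(z'))^2/2\sigma^2\big),\qquad f(z)=\tanh(A(z-z_0)),\quad A>0.\tag{1}$$
This is the deep kernel of Liu et al. (2020) with one neuron and without its safeguard factor. Only $w$ is trained.

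**Objectives.** A batch consists of $B$ human samples $X_i$ and $B$ machine samples $Y_i$, all independent. MMD-D uses
$$H_{ij}=k_w(X_i,X_j)-k_w(X_i,Y_j)-k_w(Y_i,X_j)+k_w(Y_i,Y_j).$$
MMD-MP omits the last term. In both cases, put
$$M=\frac{1}{B(B-1)}\sum_{i\ne j}H_{ij},\qquad V=\frac4{B^3}\sum_i\Big(\sum_jH_{ij}\Big)^2-\frac4{B^4}\Big(\sum_{i,j}H_{ij}\Big)^2,$$
$$L=\frac{M}{\sqrt{1+V/\lambda}}.\tag{2}$$
Up to the factor $\sqrt\lambda$, which a step size absorbs, $L$ is the criterion $\hat J$ of Zhang et al. (2024). The value $\lambda=\infty$ gives the unnormalized objective. The regularizer $\lambda\in(0,\infty]$ is fixed except in Theorem 2.

**Notation.** $Z$ is standard normal with density $\gamma$, and $\mathrm{He}_j$ is the monic Hermite polynomial orthogonal with respect to $\gamma$. We write $F\prec a$, or $F=O_\prec(a)$, if for every $p$ we have $(\mathbb E\|F\|^p)^{1/p}\le C_pa$ for all large $d$, uniformly over the vectors $w$ considered. Constants may depend on the fixed parameters of the model.

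### 2.2 Cancellation Between Pooled Populations

Let $v$ be an unknown unit vector. The human distribution and the machine populations are
$$\mathbb P=\mathcal N(0,I_d),\qquad \mathbb Q_i=\mathcal N\big(\ell_iv,\ I_d+(\delta-1)vv^\top\big),\quad i=1,\dots,q.$$
Training sees unlabeled samples from the pool $\mathbb Q=\sum_i\pi_i\mathbb Q_i$. The numbers $\ell_i$, $\pi_i$ and $\delta>0$ are fixed as $d\to\infty$. This is a one-direction analogue of the synthetic experiment of Zhang et al. (2024).

A single population with $\ell_i\neq0$ reveals $v$ through its mean after $O(d)$ samples. In the pool, such signals can cancel.

**Definition 1.** The *order* of the pool is the least $r\ge1$ such that
$$\alpha:=\mathbb E_{\mathbb Q}\,\mathrm{He}_r(v^\top Y)/r!\ne0.$$

We assume that $r$ is finite and even. This holds for every symmetric pool $\mathbb Q\ne\mathbb P$.

### 2.3 Optimization Mechanism of the Two Objectives

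This subsection is heuristic. Let $m=w^\top v$ be the *overlap*, which is of order $d^{-1/2}$ at a random start. The kernel mean embeddings satisfy $\|\mu_{\mathbb Q}-\mu_{\mathbb P}\|\asymp m^r$. The means of the two numerators are
$$\text{MMD-D:}\quad\|\mu_{\mathbb Q}-\mu_{\mathbb P}\|^2,\qquad\quad \text{MMD-MP:}\quad-\|\mu_{\mathbb P}\|^2-2\langle\mu_{\mathbb P},\mu_{\mathbb Q}-\mu_{\mathbb P}\rangle.$$
Here $\|\mu_{\mathbb P}\|$ does not depend on $w$. Three effects compete.

**First**, the term $k(Y,Y')$ cancels the linear signal $m^r$ and leaves only $m^{2r}$.

**Second**, the same cancellation reduces the gradient noise from $B^{-1/2}$ to $B^{-1}$ per coordinate.

**Third**, the correlation between $M$ and $V$ gives MMD-D a linear signal of size $m^r/B^2$, which can have either sign.

## 3 Main Results

### 3.1 Problem Definition

Start from a uniformly random unit vector $w_0$. At each step, draw a fresh batch of size $B=\lceil d^\beta\rceil$, where $\beta>0$, and set
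$$g_t=(I-w_tw_t^\top)\nabla_wL,\qquad w_{t+1}=\frac{w_t+\eta_tg_t}{|w_t+\eta_tg_t|},\qquad m_t=w_t^\top v.$$
A *step-size rule* chooses $\eta_t\ge0$ as any function of $w_0$, the earlier batches, and even $v$. After $T$ steps, training has used $BT$ samples of each class.

**Definition 2.** Training has *exponent* $e\in(0,\infty]$ if, for some constant $m_\star>0$, the following hold with probability tending to one.

- **(i)** For each $e'>e$, some constant step size $\eta=\eta(d)$ gives $\max_{t\le d^{e'}/B}|m_t|\ge m_\star$.
- **(ii)** For each $e'<e$ and $\varepsilon>0$, every step-size rule gives $\max_{t\le d^{e'}/B}|m_t|\le d^{-1/2+\varepsilon}$.

These outcomes have a direct meaning for detection. The projection of $\mathbb Q_i$ on $w$ is $\mathcal N(\ell_im,1+(\delta-1)m^2)$. If $|m|\ge m_\star$, each population $\mathbb Q_i\ne\mathbb P$ has MMD bounded away from zero, so $O(1)$ test sentences suffice. If $|m|\le d^{-1/2+\varepsilon}$, the projection has Kullback–Leibler divergence $O(m^2)$ from $\mathcal N(0,1)$. Any test based on $k_w$ then needs $\Omega(d^{1-2\varepsilon})$ sentences.

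### 3.2 Sample Complexity of MMD-D and MMD-MP

Write $v=mw+\bar mu$, where $\bar m=\sqrt{1-m^2}$ and $u\perp w$ is a unit vector. Let $z,\zeta\in\mathbb R^{2B}$ collect the projections of the batch on $w$ and $u$. The objective is a function of $z$ alone. Define
$$c=\nabla_zL,\qquad G=\langle c,\zeta\rangle,\qquad \Gamma(m)=\frac{\bar m\,\mathbb EG}{m}.$$
The components of the data orthogonal to $v$ and $w$ are standard Gaussian and independent of $(z,\zeta)$. One step therefore maps $m$ to
$$m'=\frac{m+\eta\bar mG}{\sqrt{1+\eta^2|g|^2}},\qquad |g|^2=G^2+|c|^2\chi^2,\tag{3}$$
where $\chi^2$ is an independent chi-squared variable with $d-2$ degrees of freedom. We call $\Gamma$ the *drift*.

Two signs will matter. Let
$$\mu(z)=\mathbb E\kappa(z,Z),\qquad\bar\mu=\mathbb E\mu(Z),\qquad V_0=4\operatorname{Var}\mu(Z),\qquad W=1+V_0/\lambda.$$
Put $\tilde\varphi=\varphi-\mathbb E\varphi(Z)$, and let $\Sigma_0$ be the covariance operator of $\varphi(Z)$. Define
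$$\psi_{\rm MP}=\frac{\bar\mu}{\lambda}(\mu-\bar\mu)^2-W\mu,\qquad \psi_{\rm D}=-\|\Sigma_0\tilde\varphi\|^2,$$
$$s_{\rm MP}=\alpha\,\mathbb E[\psi_{\rm MP}(Z)\mathrm{He}_r(Z)],\qquad s_{\rm D}=\alpha\,\mathbb E[\psi_{\rm D}(Z)\mathrm{He}_r(Z)].$$
Finally, let $h=\mathbb E[\varphi(Z)\mathrm{He}_r(Z)]$, which is nonzero by (B).

**Proposition 1 (Asymptotics of the gradients).** *Let $|m|\le1/2$, and put*
$$\rho=m^r+B^{-1/2},\qquad\dot\rho=|m|^{r-1}+B^{-1/2},\qquad\epsilon_m=|m|+B^{-1/2}.$$

*(a) For MMD-MP, $|c|\prec B^{-1/2}$, $G-\mathbb EG\prec B^{-1/2}$, and*
$$\Gamma(m)=\big(2rW^{-3/2}s_{\rm MP}+O(\epsilon_m)\big)\,m^{r-2}.$$

*(b) For MMD-D, $|c|\prec\rho B^{-1/2}$, $G-\mathbb EG\prec\dot\rho B^{-1/2}$, and*
$$\Gamma(m)=\big(2r\alpha^2\|h\|^2+O(\epsilon_m)\big)\,m^{2r-2}+\frac{48r\,s_{\rm D}+O(\epsilon_m)}{\lambda B^2}\,m^{r-2}.$$

*(c) Let $\tau=B^{-1/2}$ for MMD-MP with $s_{\rm MP}\neq0$, and $\tau=B^{-1}$ for MMD-D. There is $c_0>0$ such that $\Pr(|c|\ge c_0\tau)\ge c_0$ whenever $d$ is large and $Bm^{2r-2}\le1$.*

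**Theorem 1 (Sharp exponents).** *Let $\lambda<\infty$, and assume $s_{\rm MP}\ne0$ for the statements about MMD-MP. The exponents are:*

| Batch size $d^\beta$ | MMD-MP | MMD-D |
|---|---|---|
| $0<\beta<r/4$ | $r-1$ if $s_{\rm MP}>0$; $\infty$ if $s_{\rm MP}<0$ | $r-1+3\beta$ if $s_{\rm D}>0$; $\infty$ if $s_{\rm D}<0$ |
| $r/4<\beta<r-1$ | $r-1$ if $s_{\rm MP}>0$; $\infty$ if $s_{\rm MP}<0$ | $2r-1-\beta$ |
| $\beta>r-1$ | $\beta$ | $\beta$ |

*For $\lambda=\infty$, the only change is that MMD-D has exponent $2r-1-\beta$ throughout $0<\beta<r-1$.*

*For every kernel and every $0<\beta<r-1$, MMD-D satisfies the lower bound (ii) with $e=\min\{r-1+3\beta,\ 2r-1-\beta\}$.*

**Remark 1.** The dependence of MMD-D on the batch size differs from that of an ordinary averaged loss. In the middle regime, larger batches reduce the *total* number of samples. In the first regime, when $s_{\rm D}>0$, they increase it. At $\beta=r-1$, the exponent jumps from $r$ down to $r-1$, because very large steps begin to act as a power iteration.

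### 3.3 Dependence on the Number of Populations

We next show that both signs occur among the kernels (1).

**Proposition 2 (Choice of kernel).** *Let $r\ge4$. There are two kernels of the form (1), depending only on $r$ and $\lambda$, with the following property. For every pool of order $r$, one of them has $s_{\rm D}<0<s_{\rm MP}$, and the other has $s_{\rm MP}<0<s_{\rm D}$.*

Thus MMD-MP can fail with an unlucky kernel, but one of two fixed kernels always works.

**Corollary 1 (Gap for $q$ populations).** *Fix $q\ge2$ and $\lambda<\infty$. There are a pool of $q$ populations and a kernel of the form (1) such that, for every $0<\beta<2q-1$:*

1. *MMD-MP has exponent $2q-1$.*
2. *With the same kernel, MMD-D has exponent $\infty$ if $\beta<q/2$, and $4q-1-\beta$ if $\beta>q/2$.*
3. *With any kernel satisfying (A) and (B), MMD-D obeys (ii) with $e=\min\{2q-1+3\beta,\ 4q-1-\beta\}$.*

For example, with three populations and $B=d^2$, MMD-MP needs $d^{5+o(1)}$ samples and MMD-D needs $d^{9+o(1)}$.

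### 3.4 Impact of a Vanishing Regularizer

Zhang et al. (2024) take $\lambda=10^{-8}$ in their experiments, and let $\lambda$ decay polynomially with the sample size in their theory. The separation does not rely on keeping $\lambda$ fixed.

**Theorem 2 (Uniformity in $\lambda$).** *Let $0<\beta<r-1$, and let $\lambda=\lambda_d\in[d^{-K},\infty]$ for some constant $K$.*

*(a) With every kernel, MMD-D obeys (ii) with $e=\min\{r-1+\beta,\ 2r-1-\beta\}$.*

*(b) Suppose that $r\ge4$, or that $r=2$ and $\alpha>0$. Then MMD-MP has exponent $r-1$ with a kernel of the form (1) that does not depend on $\lambda$.*

## 4 Conclusion

Pooling can cancel the low-order differences between machine and human data. The term $k(Y,Y')$ then squares the weak signal that remains. In our model, deleting it saves a polynomial factor of training data at every batch size $d^\beta$ with $0<\beta<r-1$, at the price of a sign condition on the kernel. Above that range, the two objectives have the same exponent.

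# Appendix

## A Theoretical Analysis

We write $x_i=w^\top X_i$ and $y_i=w^\top Y_i$ for the coordinates of $z$. For a function $F(z)$, we write $\dot F=\langle\nabla F,\zeta\rangle$, so that $G=\dot L$.

We use the following consequence of Burkholder's inequality, applied to the Doob martingale.

**(R)** Let $F$ be a real or Hilbert-valued function of the batch. If resampling any one pair $(X_i,Y_i)$ changes $F$ by $O_\prec(a)$, then $F-\mathbb EF\prec\sqrt B\,a$.

### A.1 Proof of Proposition 1

Let $p_m$ be the density of $y_1$, and let $\theta_m=p_m-\gamma$.

**Lemma 1.** *Let $|m|\le1/2$.*

*(a) In $L^1(\mathbb R)$,*
$$\theta_m=\alpha m^r\mathrm{He}_r\gamma+O(|m|^{r+1}),\qquad\partial_m\theta_m=r\alpha m^{r-1}\mathrm{He}_r\gamma+O(m^r).$$

*(b) Let $b=\mathbb E[\zeta\mid z]$. Its human coordinates vanish, and its machine coordinates have the form $b_m(y_i)$ with $b_m(y_i)\prec|m|^{r-1}$. Given $z$, the coordinates of $\zeta-b$ are independent and uniformly sub-Gaussian.*

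*(c) If $F$ has a bounded continuous gradient, then*
$$\bar m\,\partial_m\mathbb EF=\mathbb E\dot F=\mathbb E\langle\nabla F,b\rangle,\qquad |\mathbb E\dot F|\le C\sqrt B\,|m|^{r-1}\big(\mathbb E|\nabla F|^2\big)^{1/2}.\tag{4}$$

*Proof.* The density $p_m$ is a finite mixture of nondegenerate Gaussians, so $m\mapsto p_m$ is smooth into $L^1$. Its Fourier transform is
$$e^{-t^2/2}\sum_{j\ge0}\frac{(\mathrm itm)^j}{j!}\,\mathbb E\,\mathrm{He}_j(v^\top Y).$$
The transform of $\mathrm{He}_j\gamma$ is $(\mathrm it)^je^{-t^2/2}$. Taylor's theorem gives (a).

Rotating $w$ toward $u$ changes $z$ at rate $\zeta$ and $m$ at rate $\bar m$. This proves the identities in (4).

For a human sample, $\zeta$ is standard normal and independent of $z$. For a sample from $\mathbb Q_i$ with projection $y$, it is Gaussian with bounded variance and mean
$$\bar m\,\frac{\ell_i+(\delta-1)my}{1+(\delta-1)m^2}.$$
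These means differ by $O(1)$ across populations, which gives the sub-Gaussian claim.

The posterior weights of the populations are a softmax of affine functions of $y$, with coefficients smooth in $m$. Hence each derivative $\partial_m^jb_m(y)$ is bounded by a polynomial in $|y|$.

For a test function of one machine sample, the identities in (4) read $\int F'b_mp_m=\bar m\int F\,\partial_m\theta_m$. Therefore
$$|b_m(y)p_m(y)|\le\|\partial_m\theta_m\|_{L^1}=O(|m|^{r-1}).$$
It follows that the $m$-derivatives of $b_m(y)$ of orders $0,\dots,r-2$ vanish at $m=0$. Taylor's theorem yields $|b_m(y)|\le C|m|^{r-1}(1+|y|)^C$. This proves (b), and Cauchy–Schwarz completes (c). ∎

**Estimates for MMD-MP.** Every partial derivative of $M$ and $V$ is $O(1/B)$, so $|c|\prec B^{-1/2}$.

Each of $M,V,\dot M,\dot V$ is a fixed linear combination of averages over index tuples, with summands $O_\prec(1)$. Resampling one pair changes each of them, and hence $G$, by $O_\prec(1/B)$. By (R), $G-\mathbb EG\prec B^{-1/2}$.

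For the drift, let $R_i=B^{-1}\sum_jH_{ij}$, and let $\bar R$ be the average of the $R_i$. Then $V=4B^{-1}\sum_i(R_i-\bar R)^2$. Lemma 1(a) and (R) give, with errors $O_\prec(\rho)$,
$$R_i\approx-\mu(y_i),\qquad\bar R\approx M\approx-\bar\mu,\qquad V\approx V_0,$$
$$\partial_{y_j}R_j\approx-\mu'(y_j),\qquad B\,\partial_{y_j}M\approx-2\mu'(y_j).$$
Direct differentiation gives
$$B\,\partial_{y_j}V=8(R_j-\bar R)\,\partial_{y_j}R_j-\frac8B\sum_{i\ne j}(R_i-\bar R)\,\partial_1\kappa(y_j,x_i).$$
The second term is $O_\prec(\rho)$, because $x_i$ and $y_i$ are independent and $\mathbb E\mu(y_i)=\bar\mu+O(m^r)$. The first equals $8(\mu(y_j)-\bar\mu)\mu'(y_j)+O_\prec(\rho)$. By the chain rule,
$$B\,\partial_{y_j}L=2W^{-3/2}\psi_{\rm MP}'(y_j)+O_\prec(\rho).\tag{5}$$
Lemma 1 now gives
$$\mathbb EG=2W^{-3/2}\,\bar m\int\psi_{\rm MP}\,\partial_m\theta_m+O(\rho|m|^{r-1}),$$
which proves part (a).

If $Bm^{2r-2}\le1$, then $m\to0$. By (5), $B\sum_j(\partial_{y_j}L)^2$ converges in probability to $4W^{-3}\mathbb E\psi'_{\rm MP}(Z)^2$. This limit is positive when $s_{\rm MP}\ne0$, which proves part (c) for MMD-MP.

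**Noise of MMD-D.** Put $\Delta_i=\varphi(x_i)-\varphi(y_i)$, with empirical mean $\bar\Delta$ and empirical covariance $\hat\Sigma=B^{-1}\sum_i(\Delta_i-\bar\Delta)^{\otimes2}$. Since $H_{ij}=\langle\Delta_i,\Delta_j\rangle$,
$$M=\|\bar\Delta\|^2-\frac{\operatorname{tr}\hat\Sigma}{B-1},\qquad V=4\langle\bar\Delta,\hat\Sigma\bar\Delta\rangle.\tag{6}$$
Lemma 1 and (R) give $\bar\Delta\prec\rho$ and $\dot{\bar\Delta}\prec\dot\rho$. Each partial derivative of $\bar\Delta$ and $\hat\Sigma$ is $O(1/B)$, with operators measured in trace norm. Hence
$$M,V\prec\rho^2,\qquad|\nabla M|,|\nabla V|\prec\rho B^{-1/2},\qquad\dot M,\dot V\prec\rho\dot\rho.\tag{7}$$
It follows that $|c|\prec\rho B^{-1/2}$, and
$$|c-\nabla M|\prec\rho^3B^{-1/2},\qquad G-\dot M\prec\rho^3\dot\rho.\tag{8}$$

Resampling one pair changes $\bar\Delta$, $\hat\Sigma$ and their dotted versions by $O_\prec(1/B)$. By (6), it changes $M,V,\dot M,\dot V$, and hence $G$, by $O_\prec(\dot\rho/B)$. Thus (R) gives $G-\mathbb EG\prec\dot\rho B^{-1/2}$.

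For part (c), note that
$$\partial_{y_j}M=-\frac2{B(B-1)}\sum_{i\ne j}\langle\varphi'(y_j),\Delta_i\rangle.$$
Conditioning on the machine samples gives
$$\mathbb E|\nabla M|^2\ge4B^{-2}\,\mathbb E_{y\sim p_m}\operatorname{Var}_Z\partial_1\kappa(y,Z).$$
This variance is a bounded continuous function of $y$, and it is not identically zero. Otherwise $\langle\varphi'(y),h\rangle=0$ for all $y$, so $\langle\varphi,h\rangle$ would be constant and $\|h\|^2=0$.

When $Bm^{2r-2}\le1$, we have $m\to0$ and $\rho\asymp B^{-1/2}$. By (8), $\mathbb E|c|^2\gtrsim B^{-2}$, while $|c|\prec B^{-1}$. The Paley–Zygmund inequality proves part (c).

**Drift of MMD-D.** Write
$$L=M-\frac{MV}{2\lambda}+F.$$
If $\lambda=\infty$, only the first term is present. We treat the three terms in turn.

*The term $M$.* Since $\mathbb EM=\|\int\varphi\,\theta_m\|^2$, Lemma 1(a) gives
$$\partial_m\mathbb EM=\big(2r\alpha^2\|h\|^2+O(|m|)\big)m^{2r-1}.\tag{9}$$

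*The term $F$.* It equals $M$ times a smooth function of $V$ that vanishes to second order at zero. By (7), $|\nabla F|\prec\rho^5B^{-1/2}$. Then (4) gives
$$|\partial_m\mathbb EF|\lesssim|m|^{6r-1}+B^{-5/2}|m|^{r-1}.\tag{10}$$

*The term $MV$.* This is a linear combination of products of three entries of $H$, with bounded total weight. Index tuples with a coincidence not forced by the definition carry weight $O(1/B)$. Hence $\mathbb E[MV]$ equals
$$4\|\mathbb E\Delta_1\|^2\,\big\langle\mathbb E\Delta_1,\operatorname{Cov}(\Delta_1)\mathbb E\Delta_1\big\rangle$$
plus $B^{-1}$ times a sum of integrals of uniformly bounded functions against at most six copies each of $\gamma$ and $p_m$.

Substitute $p_m=\gamma+\theta_m$. The displayed term has degree at least four in $\theta_m$. Let $\Lambda$ denote the linear part of the resulting polynomial. Lemma 1(a) gives
$$\partial_m\mathbb E[MV]=\Lambda(\partial_m\theta_m)+O\big(B^{-1}|m|^{2r-1}+|m|^{4r-1}\big).\tag{11}$$

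To compute $\Lambda$, let $\Psi(p,p')$ be $\mathbb E[MV]$ when the two samples have laws $p$ and $p'$. Exchanging the samples leaves $H$ unchanged, so $\Psi$ is symmetric. Therefore, for $\theta$ of total mass zero,
$$\Lambda(\theta)=\frac12\frac d{dt}\Big|_{t=0}\Psi(\gamma+t\theta,\gamma+t\theta).$$

When both laws equal $p$, each $\Delta_i$ is symmetric with covariance $2\Sigma_p$, where $\Sigma_p=\operatorname{Cov}_p\varphi$. Only products in which every index occurs an even number of times contribute. Fix $i\ne j$.

- A product $H_{ij}H_{ab}H_{ac}$ has weight $4B^{-3}$ and contributes only if $\{b,c\}=\{i,j\}$. There are $2(B-2)$ such products with $a\notin\{i,j\}$, each with mean $\operatorname{tr}(2\Sigma_p)^3$, and four others.
- The second sum in $V$ supplies $O(B)$ contributing products, each of weight $4B^{-4}$.

Thus $\Psi(p,p)=64B^{-2}\operatorname{tr}\Sigma_p^3$, plus $B^{-3}$ times a polynomial in $p$ with uniformly bounded integrands. The derivative of $\Sigma_{\gamma+t\theta}$ at zero is $\int\tilde\varphi^{\otimes2}\theta$. Hence
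$$\Lambda(\theta)=-96B^{-2}\int\psi_{\rm D}\,\theta+O\big(B^{-3}\|\theta\|_{L^1}\big).\tag{12}$$
Combining (9)–(12) with $\Gamma=\bar m^2\,\partial_m\mathbb EL/m$ proves part (b). ∎

### A.2 Proof of Theorem 1

Fix a small $\varepsilon>0$, and put $m_\pm=d^{-1/2\pm\varepsilon}$. We first prove two lemmas about the recursion (3). They apply to any objective $L(z)$ with a bounded continuous gradient.

**Lemma 2 (Confinement).** *Suppose $Bm_+^{2r-2}\le1$. Suppose also that, for $|m|\le m_+$,*
$$|c|\prec\tau,\qquad\Pr(|c|\ge c_0\tau)\ge c_0,\qquad\Gamma(m)\le\Gamma_+,$$
*where $\Gamma_+\ge0$. If $T\le d^{O(1)}$ and $T\Gamma_+^2\le d\tau^2$, then every step-size rule satisfies $\Pr(\max_{t\le T}|m_t|>m_+)\to0$.*

*Proof.* Condition on the past, so that $m$ and $\eta$ are fixed. Put
$$\tilde m=\sqrt d\,m,\qquad s=\eta^2|g|^2,\qquad S=\eta^2d\tau^2,\qquad\Xi=\sqrt d\,\bar mG/|g|,$$
with $\Xi=0$ if $g=0$. Then (3) reads
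$$\tilde m'=\frac{\tilde m+\sqrt s\,\Xi}{\sqrt{1+s}}.$$
By Lemma 1(b), $|G|/|c|\prec1+\sqrt B|m|^{r-1}\le2$. The hypotheses on $c$ therefore give
$$\Xi\prec1,\qquad s\prec S,\qquad\mathbb E(s\wedge1)\gtrsim S\wedge1.$$

Fix an integer $p\ge1$; constants may now depend on $p$. For $2\le j\le2p$, we have $s^{j/2}(1+s)^{-p}\le s\wedge1$. For $|\tilde m|\ge1$, the binomial theorem gives
$$\Big(\frac{\tilde m'}{\tilde m}\Big)^{2p}\le1-\frac{s\wedge1}2+\frac{2p\sqrt s\,\Xi}{\tilde m(1+s)^p}+\frac{C(1+\Xi^{2p})(s\wedge1)}{\tilde m^2}.$$

If $S\le1$, use $|(1+s)^{-p}-1|\le ps$. The third term then has mean $2p\eta\Gamma(m)+O(S^{3/2}/|\tilde m|)$. If $S>1$, its mean is $O(1/|\tilde m|)$. Hence there are constants $K_0,c_1>0$ such that, for $|\tilde m|\ge K_0$,
$$\mathbb E\Big(\frac{\tilde m'}{\tilde m}\Big)^{2p}\le1-c_1(S\wedge1)+2p\eta\Gamma_+\mathbf 1_{\{S\le1\}}\le1+\frac{C\Gamma_+^2}{d\tau^2}.$$
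The last inequality follows by maximizing over $\eta$. For $|\tilde m|<K_0$, we use $|\tilde m'|\le K_0+|\Xi|$.

Stop the process when $|m_t|$ first exceeds $m_+$. The stopped process satisfies
$$\mathbb E\tilde m_{t+1}^{2p}\le(1+C/T)\,\mathbb E\tilde m_t^{2p}+C,\qquad\mathbb E\tilde m_0^{2p}\le C.$$
By Markov's inequality, it stops by time $T$ with probability at most $C(1+T)d^{-2p\varepsilon}$. Taking $p$ large finishes the proof. ∎

**Lemma 3 (Escape).** *Let $m_\star\le1/2$. Suppose that, for $m_-\le|m|\le m_\star$,*
$$\Gamma(m)\ge\Gamma_->0,\qquad\frac{(G-\mathbb EG)^2}{m^2}+d|c|^2\prec N\,\Gamma(m),$$
*where $N/\Gamma_-\le d^{O(1)}$. With $\eta=d^{-\varepsilon}/N$, the process reaches $|m_t|\ge m_\star$ within*
$$T=\big\lceil C(1+d^\varepsilon N/\Gamma_-)\log d\big\rceil$$
*steps, with probability tending to one.*

*Proof.* Put $a=\eta\Gamma(m)$, $\nu=\eta\bar m(G-\mathbb EG)/m$ and $s_0=\eta^2|c|^2\chi^2$. Then $\mathbb E\nu=0$ and $\nu^2+s_0\prec d^{-\varepsilon}a$. The event
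$$\mathcal E=\{\nu^2+s_0\le d^{-\varepsilon/2}a\}$$
therefore fails with probability smaller than every power of $1/d$. Since $m^2/\bar m^2\le1/3$, (3) gives
$$\frac{m^2}{m'^2}\le\frac{1+s_0+(a+\nu)^2/3}{(1+a+\nu)^2}.$$

If $a>1$, the right side is at most $1/3+o(1)$ on $\mathcal E$.

If $a\le1$, Taylor expansion bounds it on $\mathcal E$ by $1-a/2+C_a\nu+O(\nu^2+s_0)$, where $C_a$ is deterministic and bounded. Moreover,
$$|\mathbb E\nu\mathbf 1_{\mathcal E}|=|\mathbb E\nu\mathbf 1_{\mathcal E^c}|=o(a),$$
because $a\ge d^{-O(1)}$.

In both cases,
$$\mathbb E\big[m'^{-2}\mathbf 1_{\mathcal E}\big]\le\big(1-\tfrac14(\eta\Gamma_-\wedge1)\big)\,m^{-2}.\tag{13}$$

With probability tending to one, $m_0^{-2}\le d^{1+\varepsilon}$. Stop the process $m_t^{-2}$ when $|m_t|$ leaves $[m_-,m_\star)$, and set it to zero at the first failure of $\mathcal E$. The result is a nonnegative supermartingale. A failure of $\mathcal E$ occurs within $T$ steps with probability $o(1)$.

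In the absence of such a failure, the maximal inequality bounds the probability of an exit below $m_-$ by $d^{1+\varepsilon}m_-^2=d^{-\varepsilon}$. By (13), the probability of no exit by time $T$ is at most
$$d^{1+\varepsilon}\big(1-\tfrac14(\eta\Gamma_-\wedge1)\big)^T=o(1).\qquad∎$$

We now prove the theorem in three steps.

**Step 1: Lower bounds for $\beta<r-1$.** For small $\varepsilon$, we have $Bm_+^{2r-2}\le1$. Proposition 1 supplies the hypotheses of Lemma 2. The overlap thus stays below $m_+$ for any polynomial number of samples up to $Bd\tau^2/\Gamma_+^2$.

For MMD-MP, take $\Gamma_+=Cm_+^{r-2}$. This number of samples is $d^{r-1-O(\varepsilon)}$. If $s_{\rm MP}<0$, then $\Gamma\le0$ because $r$ is even. We may take $\Gamma_+=0$, which gives exponent $\infty$.

For MMD-D, take $\Gamma_+=C(m_+^{2r-2}+\lambda^{-1}B^{-2}m_+^{r-2})$. The number of samples is
$$d^{-O(\varepsilon)}\min\{d^{2r-1}/B,\ B^3d^{r-1}\},$$
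where the second entry is absent if $\lambda=\infty$. If $\lambda<\infty$, $\beta<r/4$ and $s_{\rm D}<0$, then $B^2m_+^r\to0$ for small $\varepsilon$. Again $\Gamma\le0$, and the exponent is $\infty$.

**Step 2: Upper bounds for $\beta<r-1$.** Choose a sufficiently small constant $m_\star\le1/8$. We apply Lemma 3 with $N=d^{1+2\varepsilon}\tau^2/\Gamma_-$. It then gives
$$BT\le d^{O(\varepsilon)}\big(B+Bd\tau^2/\Gamma_-^2\big).\tag{14}$$

For MMD-MP with $s_{\rm MP}>0$, we have $\Gamma(m)\asymp m^{r-2}$. The noise in Lemma 3 is $O_\prec(d^{1+2\varepsilon}/B)$, so the hypotheses hold with $\Gamma_-\asymp m_-^{r-2}$. The bound (14) is $d^{r-1+O(\varepsilon)}$.

For MMD-D, there are two cases on the range $m_-\le|m|\le m_\star$.

- If $\lambda=\infty$ or $\beta>r/4$, then $\Gamma(m)\asymp m^{2r-2}$ for small $\varepsilon$.
- If $\lambda<\infty$, $\beta<r/4$ and $s_{\rm D}>0$, then $\Gamma(m)\asymp m^{2r-2}+B^{-2}m^{r-2}$.

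In either case, take $\Gamma_-\asymp\Gamma(m_-)$. Since $\beta<r-1$, we have $B\Gamma_-\lesssim1$. The noise in Lemma 3 is
$$O_\prec\big(d^{1+2\varepsilon}(B^{-2}+m^{2r-2}/B)\big).$$
The first summand is at most $N\Gamma(m)$, because $\Gamma\ge\Gamma_-$. The second is $O(N\Gamma(m))$, because $\Gamma\gtrsim m^{2r-2}$ and $B\Gamma_-\lesssim1$. The bound (14) is $d^{2r-1-\beta+O(\varepsilon)}$ in the first case and $d^{r-1+3\beta+O(\varepsilon)}$ in the second.

**Step 3: The case $\beta>r-1$.** Fewer than $B$ samples allow no step, which proves the lower bound. For the upper bound, choose $\varepsilon$ so small that, for $|m|\ge m_-$,
$$m^{r-2}\sqrt{B/d}\ge d^{2\varepsilon}.\tag{15}$$
In particular, $\sqrt B|m|^{r-1}\to\infty$. Put $\rho_0=1$ for MMD-MP and $\rho_0=\rho$ for MMD-D, so that $|c|\prec\rho_0B^{-1/2}$. We claim that, uniformly over $m_-\le|m|\le m_\star$,
$$\Pr\big(|G|\ge d^{-\varepsilon/2}\rho_0|m|^{r-1}\big)\to1.\tag{16}$$

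For MMD-MP, this follows from Proposition 1(a). For MMD-D, it suffices to consider sequences $m=m(d)$ along which $Bm^{2r}$ either diverges or stays bounded.

If it diverges, Proposition 1(b) gives $|\mathbb EG|\asymp|m|^{2r-1}$ and $G/\mathbb EG\to1$ in probability.

If it stays bounded, then $m\to0$ and $\rho\asymp B^{-1/2}$. By Lemma 1 and (R),
$$\dot{\bar\Delta}=-r\alpha m^{r-1}\big(h+O(|m|)\big)+O_\prec(B^{-1/2}).$$
Equations (6) and (8) then give
$$\sqrt B\,G/m^{r-1}=-2r\alpha\big\langle\sqrt B\bar\Delta,h\big\rangle+o_P(1).$$
The inner product has bounded mean and, after centering, is asymptotically normal with variance $2\operatorname{Var}\langle\varphi(Z),h\rangle>0$. This proves (16).

Take $\eta$ to be a sufficiently large power of $d$, so that $\eta|G|\ge4$ on the event in (16). Then (3) gives $|m'|\ge|G|/(4|g|)$. With probability tending to one, we also have $|c|\chi\le d^{\varepsilon/4}\rho_0\sqrt{d/B}$. By (15),
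$$|m'|\ge\tfrac18\min\big\{1,\ d^{-3\varepsilon/4}|m|^{r-1}\sqrt{B/d}\big\}\ge\min\{\tfrac18,\ d^\varepsilon|m|\}.$$
Hence $O(1/\varepsilon)$ steps suffice, and they use $O(B)$ samples. ∎

### A.3 Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* Let $\tilde f=f-\mathbb Ef(Z)$, and let $\tilde\kappa(z,z')=\langle\tilde\varphi(z),\tilde\varphi(z')\rangle$. Since $|f|\le1$, the following expansions hold uniformly as $\sigma\to\infty$:
$$\mu=\text{const}-\frac{\tilde f^2}{2\sigma^2}+O(\sigma^{-4}),\qquad\tilde\kappa(z,z')=\frac{\tilde f(z)\tilde f(z')}{\sigma^2}+O(\sigma^{-4}).$$
For an independent copy $Z'$ of $Z$, we have $\psi_{\rm D}(z)=-\mathbb E[\tilde\kappa(z,Z)\tilde\kappa(Z,Z')\tilde\kappa(Z',z)]$. Therefore, with $I=\mathbb E[\tilde f(Z)^2\mathrm{He}_r(Z)]$,
$$s_{\rm MP}=\alpha\Big(\frac I{2\sigma^2}+O(\sigma^{-4})\Big),\qquad s_{\rm D}=-\alpha\Big(\frac{(\operatorname{Var}f(Z))^2\,I}{\sigma^6}+O(\sigma^{-8})\Big).$$

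Take $z_0>0$, and put $p=\Pr(Z>z_0)<1/2$. As $A\to\infty$,
$$I\to4(1-2p)\,\gamma(z_0)\,\mathrm{He}_{r-1}(z_0).$$
For $r\ge4$, the polynomial $\mathrm{He}_{r-1}$ has a positive simple root, so this limit takes both signs. For each sign, fix $z_0$, then a large $A$, and then a large $\sigma$. ∎

*Proof of Corollary 1.* We use the quadrature mixture of Diakonikolas et al. (2017). Fix $\delta\in(0,1)$. Let $t_1,\dots,t_q$ be the roots of $\mathrm{He}_q$, and let $\pi_i$ be the Gauss quadrature weights. These weights are positive, and the rule integrates polynomials of degree below $2q$ exactly against $\gamma$.

Set $\ell_i=\sqrt{1-\delta}\,t_i$. Then
$$\mathbb E\,\mathrm{He}_j(v^\top Y)=(1-\delta)^{j/2}\sum_i\pi_i\mathrm{He}_j(t_i).$$
The sum vanishes for $1\le j<2q$. Applying the rule to $\mathrm{He}_{2q}-\mathrm{He}_q^2$ shows that it equals $-q!$ for $j=2q$. Thus $r=2q$, and the claims follow from Proposition 2 and Theorem 1. ∎

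### A.4 Proof of Theorem 2

**Part (a).** We verify the hypotheses of Lemma 2 with $\tau=1/B$. Work on $|m|\le m_+$, where $Bm_+^{2r-2}\le1$. Put
$$\xi=\sqrt B\bar\Delta,\qquad\omega=\frac{B\lambda}{1+B\lambda},\qquad U=\omega+4(1-\omega)\langle\xi,\hat\Sigma\xi\rangle,$$
with $\omega=1$ if $\lambda=\infty$. By (6), after absorbing a deterministic factor into the step size,
$$L=\frac{\Phi(\xi,\hat\Sigma)}B,\qquad\Phi=\frac{\|\xi\|^2-\frac B{B-1}\operatorname{tr}\hat\Sigma}{\sqrt U}.$$
Here $\xi\prec1$ and $U\ge\omega\ge d^{-O(1)}$.

*The denominator.* We show that $1/U\prec1$. By (B), $\Sigma_0$ has infinite rank. Let $\Pi_k$ project on its top $k$ eigenvectors. We have $\operatorname{Cov}(\Delta_1)\succeq\Sigma_0$, and $\hat\Sigma-\operatorname{Cov}(\Delta_1)\prec B^{-1/2}$ in Hilbert–Schmidt norm. Hence
$$\langle\xi,\hat\Sigma\xi\rangle\ge c_k\|\Pi_k\xi\|^2-O_\prec(B^{-1/2}).$$

A sum of $B$ independent copies of a bounded vector in $\mathbb R^k$ with nonsingular covariance lies in any given unit ball with probability $O(B^{-k/2})$ (Esseen, 1968). Apply this to the human samples, conditionally on the machine samples. Covering by unit balls gives $\Pr(\|\Pi_k\xi\|\le t)\le C_kt^k$ for $t\ge B^{-1/2}$.

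It follows that $\Pr(U\le t)\le C_kt^{k/2}$ for $B^{-1/4}\le t<1$. Since $k$ is arbitrary and $U\ge d^{-O(1)}$, we obtain $1/U\prec1$.

The first two derivatives of $\Phi$ are therefore $O_\prec(1)$. The same holds on the segment joining $(\xi,\hat\Sigma)$ to its value after one pair is resampled. Indeed, $U$ changes by $O_\prec(B^{-1/2})$ along this segment, so it falls by half only with superpolynomially small probability. On that event we use $U\ge\omega$.

*The drift.* The chain rule gives
$$\partial_{y_j}L=-B^{-3/2}\langle\nabla_\xi\Phi,\varphi'(y_j)\rangle+O_\prec(B^{-2}),\tag{17}$$
and a similar formula for $x_j$. Thus $|c|\prec1/B$.

In $\mathbb EG=B\,\mathbb E[\partial_{y_1}L\cdot b_m(y_1)]$, resample the first pair inside $\nabla_\xi\Phi$. This changes that vector by $O_\prec(B^{-1/2})$ and makes it independent of $y_1$. Hence
$$|\mathbb EG|\lesssim\big(B^{-1/2}\|\mathbb E\nabla_\xi\Phi\|+B^{-1}\big)|m|^{r-1}.$$

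At $m=0$, we have $\mathbb E\nabla_\xi\Phi=0$, since exchanging the two samples reverses $\xi$ and preserves $\hat\Sigma$. Each component of $\nabla_\xi\Phi$ along a unit vector has $z$-gradient of norm $O_\prec(1)$. Integrating (4) gives $\|\mathbb E\nabla_\xi\Phi\|\lesssim\sqrt B\,m^r$. Therefore
$$|\Gamma(m)|\lesssim m^{2r-2}+B^{-1}m^{r-2}.\tag{18}$$

*The noise.* Consider any sequence of admissible $m$, and pass to a subsequence along which $\omega$ converges. Couple each $y_i$ with a standard normal variable so that they differ with probability $O(m^r)$. Since $Bm^{2r}\to0$, the Hilbert-space central limit theorem gives $\xi\Rightarrow\mathcal N(0,2\Sigma_0)$. Also $\hat\Sigma\to2\Sigma_0$ in probability, and the traces converge.

By (17), $B^2\sum_j(\partial_{y_j}L)^2$ converges in law to $\mathbb E_Z\langle\nabla_\xi\Phi,\varphi'(Z)\rangle^2$, evaluated at this limit. That quantity vanishes only if $\langle\nabla_\xi\Phi,\varphi(\cdot)\rangle$ is constant, that is, only if $\Sigma_0\nabla_\xi\Phi=0$.

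Now $\nabla_\xi\Phi$ equals $2U^{-1/2}\xi$ plus a multiple of $\Sigma_0\xi$. Vanishing would force $\Sigma_0\xi$ to be zero or an eigenvector of $\Sigma_0$. This has probability zero, because $\Sigma_0$ has at least two distinct positive eigenvalues. As the sequence was arbitrary, $\Pr(|c|\ge c_0/B)\ge c_0$ for some $c_0>0$.

Lemma 2 and (18) now give confinement for $d^{-O(\varepsilon)}\min\{d^{2r-1}/B,\ Bd^{r-1}\}$ samples.

**Part (b).** Put $\omega=\lambda/(1+\lambda)$, and rescale the objective to $M/\sqrt{\omega+(1-\omega)V}$. The function $\psi_{\rm MP}$ is replaced by its positive multiple
$$\psi^\omega=(1-\omega)\bar\mu(\mu-\bar\mu)^2-\big(\omega+(1-\omega)V_0\big)\mu.$$

Choose $z_0>0$ with $\alpha\,\mathrm{He}_{r-1}(z_0)>0$, which the hypothesis allows. Take $\sigma=1$, and let $p=\Pr(Z>z_0)$. In the limit $A\to\infty$,
$$\mu-\bar\mu=-J(\mathbf 1_{\{z>z_0\}}-p),\qquad J=(1-2p)(1-e^{-2})>0.$$
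In this limit, $\psi^\omega$ is a constant plus
$$\big[(1-\omega)\bar\mu J^2(1-2p)+(\omega+(1-\omega)V_0)J\big]\mathbf 1_{\{z>z_0\}}.$$
The bracket is bounded away from zero on $\omega\in[0,1]$. For a large finite $A$, we therefore have $V_0>0$ and
$$\inf_{\omega\in[0,1]}\alpha\,\mathbb E[\psi^\omega(Z)\mathrm{He}_r(Z)]>0.$$

We have $V=V_0+O(m^r)+O_\prec(B^{-1/2})$, where the first error is deterministic. For $|m|\le m_\star$ small, it follows that $V\ge V_0/2$ outside an event of superpolynomially small probability. On that event, the denominator is still at least $d^{-O(1)}$.

The estimates of Proposition 1(a) and (c) thus hold uniformly in $\lambda$, with $\psi^\omega$ and $\omega+(1-\omega)V_0$ in place of $\psi_{\rm MP}$ and $W$. Steps 1 and 2 of Appendix A.2 give exponent $r-1$. ∎

## B Related Work

### B.1 Learned Kernels for Two-Sample Tests

The MMD test is due to Gretton et al. (2012). The ratio criterion was developed by Sutherland et al. (2017) and Liu et al. (2020), and the proxy without $k(Y,Y')$ is due to Zhang et al. (2024). These works do not bound the cost of reaching a good kernel from a random start.

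For a fixed kernel, it is well known that larger blocks improve the signal-to-noise ratio of MMD per sample (Zaremba et al., 2013). The factor $1/B$ in our middle regime is the counterpart of this effect in training.

### B.2 Online SGD in High Dimensions

Ben Arous et al. (2021) introduced the information exponent and the overlap-based analysis that we follow. They obtained the rate $d^{r-1}$ for per-sample losses, under a sign condition on the leading coefficient. Our data form a non-Gaussian component model (Blanchard et al., 2006), to which Ricci et al. (2025) applied that theory with fixed contrast functions. The exponent $r-1$ for MMD-MP is what these works would predict once the linearization (5) is known. The exponents for MMD-D, and hence the separation, do not follow from them.

Arnaboldi et al. (2024) studied batch sizes up to $d^{r-1}$ for averaged losses. Our large-batch argument is a version of tensor power iteration (Richard & Montanari, 2014). Barzilai & Shamir (2026) proved lower bounds for unprojected SGD with batch size one and restricted step sizes, for more general architectures than ours. Their gradient condition number plays a role similar to that of Proposition 1(c). Tsiolis et al. (2025) showed that learning rates can change the exponent of some algorithms, which is one reason to allow arbitrary step sizes in Lemma 2.

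## C Discussions and Future Directions

Our results concern the iterates of spherical gradient ascent with fresh batches, one trainable neuron, isotropic human data and a pool of even order. They are not lower bounds for all algorithms. For example, smoothing the loss improves the rate for per-sample objectives (Damian et al., 2023). We have run no experiments, and we do not claim that this mechanism accounts for the gains measured on real text, where wide networks are trained with Adam on reused data.

Within the model, we determine exponents and leave factors $d^{o(1)}$ open. We do not give matching bounds at the transition points or when the relevant sign is zero. For vanishing $\lambda$, we prove only a lower bound for MMD-D, and we do not know whether it is attained.
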